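\documentclass[12pt]{article}

\usepackage{amsthm,amsmath,amssymb}
\usepackage{natbib}
\usepackage[margin=0.75in]{geometry}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Var}{{\rm Var}}
\newcommand{\Real}{{\rm Re}\,}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\ind}[1]{\mathbf{1}_{\{#1\}}}
\newcommand{\fdd}{\overset{fdd}{\longrightarrow}}

\title{Irregularly observed long-memory processes:\\ limit theorems and their converse, without linearity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We study partial sums of a stationary finite-variance process with memory parameter $0<d<1/2$, observed at independent renewal times. The renewal increments have a finite mean ($\alpha=1$) or a regularly varying tail of index $0<\alpha\le1$. We assume regular variation of the variance of the integrated process and a condition against aliasing, but no linear or Gaussian structure. Sums and integrals are normalized by their standard deviations. For $\alpha>1-2d$, the partial-sum process converges if and only if the integrated process does, and each limit law determines the other. If also $\alpha<1$, a nonzero limit of the sums is never a Gaussian process. For $\alpha\le1-2d$, the only possible limits are Brownian motions with a random variance. On the line $\alpha=1-2d$ we obtain standard Brownian motion for weakly mixing processes that have a scaling limit with unit variance and ergodic increments, and we give a mixing process for which half of the variance is lost.
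\end{abstract}

\section{Introduction}\label{sec:intro}

In astronomy, finance or medicine, the dates at which a quantity is measured are seldom under the control of the statistician. The usual model for such records is a stationary process in continuous time, read at the epochs of a renewal process. When the process has long memory and the gaps between readings can be very long, the record and the process may obey different limit theorems. This paper describes how the two are related.

Let $X=(X_t)_{t\in\R}$ be a measurable, strictly stationary, centered process with finite variance. We write
$$
\sigma_X(t)=\E(X_0X_t)=\int_\R e^{i\lambda t}F(d\lambda),\qquad v(t)=\Var\left(\int_0^tX_s\,ds\right).
$$
The observations are
$$
Y_k=X_{T_k},\qquad T_0=0,\quad T_k=\Delta_1+\dots+\Delta_k,
$$
where the $\Delta_i$ are iid, positive and independent of $X$, with characteristic function $\varphi$.

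The effect of this sampling on long memory has been examined for several classes of processes. \citet{PV} found that increments with infinite mean can weaken the memory, or remove it. For Gaussian $X$ and increments with finite mean, \citet{PRV} proved that the partial sums are attracted to fractional Brownian motion. The limit law under infinite-mean sampling was found by \citet{OP24} for discrete-time linear processes, and by \citet{OP26} for the L\'evy-driven moving averages
\begin{equation}\label{CMA}
X_t=\int_{-\infty}^ta(t-s)\,dL_s,\qquad a\in L^2(\R^+),\quad a(t)\sim c\,t^{d-1}\ \ (t\to\infty),\quad c\ne0,
\end{equation}
where $L$ is centered with $\Var(L_1)=1$. In both papers the limit is a normal variance mixture if the tail index $\alpha$ of $\Delta_1$ satisfies $1-2d<\alpha<1$, and it is normal otherwise. Both proofs apply a Lindeberg theorem conditionally on the sampling times, and so depend on the linearity of $X$.

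As in these two papers, the increments satisfy one of the following conditions.
\begin{enumerate}
\item[(A1)] $\E(\Delta_1)<\infty$. In this case we put $\alpha=1$.
\item[(A2)] $\E(\Delta_1)=\infty$ and $P(\Delta_1>x)=x^{-\alpha}\ell(x)$, with $0<\alpha\le1$ and $\ell$ slowly varying at infinity.
\end{enumerate}
The model \eqref{CMA} is replaced by two assumptions that involve $X$ only through its covariance.
\begin{enumerate}
\item[(B1)] Long memory: $v$ is regularly varying at infinity with index $1+2d$, where $0<d<1/2$.
\item[(B2)] No aliasing: either $\limsup_{|\lambda|\to\infty}|\varphi(\lambda)|<1$, or $\sigma_X$ is regularly varying with index $2d-1$.
\end{enumerate}
The first alternative in (B2) holds as soon as $\Delta_1$ has a density. The second holds for \eqref{CMA}, and it allows lattice increments. With $S_n=Y_1+\dots+Y_n$ and $\sigma_n^2=\Var(S_n)$, we compare
\begin{equation}\label{processes}
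Z_n(t)=\frac{S_{[nt]}}{\sigma_n}\qquad\text{and}\qquad \Xi_r(t)=\frac{1}{\sqrt{v(r)}}\int_0^{rt}X_s\,ds .
\end{equation}
By the theorem of \citet{Lamperti}, $\Xi_r$ can have a nonzero limit as $r\to\infty$ only if $v$ is regularly varying.

Our aim is to find the limits of $Z_n$ under these assumptions. When $\alpha>1-2d$, sampling neither creates nor destroys a limit theorem: $Z_n$ converges if and only if $\Xi_r$ converges, and each limit law determines the other. This is so even for $\alpha<1$, when the rescaled observation times fill only a set of Lebesgue measure zero. For $1-2d<\alpha<1$, no choice of $X$ produces a nonzero Gaussian limit process. When $\alpha\le1-2d$, on the contrary, every limit is a Brownian motion with a possibly random variance, and for $\alpha<1-2d$ a limit always exists. On the line $\alpha=1-2d$ we give a sufficient condition for a standard Brownian limit, and we show that mixing is not enough. The theorem of \citet{OP26} is a special case. Another is the limit theory for square-integrable functions of a Gaussian moving average.

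Some parts of the argument have classical antecedents. The direct implication for $\alpha>1-2d$ follows the pattern of limit theorems for random walks in random scenery; see \citet{KS} and, for strongly correlated sceneries, \citet{LN}. The case $\alpha<1-2d$ reduces, after one estimate, to the martingale approximation of \citet{GL} for normal Markov operators; see also \citet{DL}. The main contributions here are the converse implication, the absence of Gaussian limits, and the results on the critical line.

The converse rests on an inversion result, proved in Section~\ref{sec:sub}: the law of a process with stationary increments can be recovered from the law of its derivative integrated along a stable subordinator. On the critical line we instead split $X$ into frequency bands and prove a law of large numbers in each band. Section~\ref{sec:main} contains the main theorem and its applications. The longer computations and the proofs of the lemmas are collected in Section~\ref{sec:tech}.

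Throughout, $\gamma=1-2d$. The letters $c,C$ denote positive constants that may change from line to line, and $f\asymp g$ means $cg\le f\le Cg$.

\section{A process with stationary increments seen along a subordinator}\label{sec:sub}

Let $B=(B_x)_{x\ge0}$ be the subordinator with $\E(e^{-uB_x})=e^{-xu^\alpha}$. For $\alpha=1$ this means $B_x=x$. We have
$$
\E(e^{i\lambda B_x})=e^{-x\psi(\lambda)},\qquad \psi(\lambda)=|\lambda|^\alpha e^{-i\pi\alpha\,{\rm sgn}(\lambda)/2},
$$
and therefore
\begin{equation}\label{kappa}
\kappa_t(\lambda):=\E\left|\int_0^te^{i\lambda B_x}dx\right|^2=2\Real\int_0^t\int_0^xe^{-y\psi(\lambda)}dy\,dx\le\min\left(t^2,4t|\lambda|^{-\alpha}\right).
\end{equation}

Let $\cC$ be the class of centered processes $\Xi=(\Xi(t))_{t\in\R}$ with continuous paths, strictly stationary increments, and $\E(\Xi(t)^2)\le|t|^{2-\gamma}$. Such a process has a spectral measure $G$, for which
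$$
\E(\Xi(t)\Xi(s))=\int_\R e_t\,\overline{e_s}\,dG,\qquad e_t(\lambda)=\int_0^te^{i\lambda u}du .
$$
Since $|e_{1/x}(\lambda)|\ge1/(2x)$ for $|\lambda|\le x$, we obtain for $x>0$ and $p>\gamma$
\begin{equation}\label{Gbound}
G([-x,x])\le4x^\gamma,\qquad\int_{|\lambda|>x}|\lambda|^{-p}\,G(d\lambda)\le C_p\,x^{\gamma-p}.
\end{equation}
The paths of $\Xi$ need not be differentiable. The next lemma gives a meaning to integrals of the derivative. We put $\Xi^\delta(u)=(\Xi(u+\delta)-\Xi(u))/\delta$ and $\hat\nu(\lambda)=\int e^{i\lambda u}\nu(du)$.

\begin{lem}\label{lem:pairing}
Let $\Xi\in\cC$. Let $\nu$ be a random signed measure on $\R$, independent of $\Xi$, with total variation bounded by a constant and with $\E\int|\hat\nu|^2dG<\infty$. Then $\langle\Xi',\nu\rangle=\lim_{\delta\to0}\int\Xi^\delta d\nu$ exists in $L^2$, it is linear in $\nu$, and
$$
\E\left(\langle\Xi',\nu\rangle^2\right)=\E\int_\R|\hat\nu|^2dG .
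$$
If $\nu$ is Lebesgue measure on $[0,s]$, then $\langle\Xi',\nu\rangle=\Xi(s)$.
\end{lem}

Suppose that $\alpha>\gamma$, and take $B$ independent of $\Xi$. By \eqref{kappa} and \eqref{Gbound}, the lemma applies to the occupation measures of $B$. We can thus define
\begin{equation}\label{Sdef}
\cS\Xi(t)=\lim_{\delta\to0}\int_0^t\Xi^\delta(B_x)\,dx,\qquad t\ge0,
\end{equation}
and we have
\begin{equation}\label{Svar}
\E\left(\cS\Xi(t)^2\right)=\int_\R\kappa_t\,dG\le Ct^{2-\gamma/\alpha}.
\end{equation}
For $\alpha=1$, $\cS\Xi=\Xi$. The following proposition is the key to the converse limit theorem. It is in the spirit of alias-free sampling \citep{SS}, but it concerns the whole law of an object that has no point values.

\begin{prop}\label{prop:inv}
Let $\gamma<\alpha\le1$ and $\Xi,\tilde\Xi\in\cC$.
\begin{enumerate}
\item[(a)] If $\cS\Xi$ and $\cS\tilde\Xi$ have the same finite-dimensional distributions, then so do $\Xi$ and $\tilde\Xi$.
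\item[(b)] If $\alpha<1$ and $\cS\Xi$ is a Gaussian process, then $\Xi=0$.
\end{enumerate}
\end{prop}

\begin{proof}
We may assume $\alpha<1$. Write $V=\cS\Xi$, and let $p_x$ be the law of $B_x$. We first show that the law of $V$ tells us what would be seen if prescribed jumps were inserted in $B$. We then insert many small jumps, so as to imitate a drift.

Fix $\varepsilon>0$ and $k\ge1$. For $\mathbf t=(t_1,\dots,t_k)\in[0,\infty)^k$, let $\nu_j$ be the image of the uniform law on $((j-1)\varepsilon,j\varepsilon]$ under the map $x\mapsto B_x+t_1+\dots+t_j$. Let $Q_{\mathbf t}$ be the law of
$$
(U_1,\dots,U_k),\qquad U_j=\langle\Xi',\nu_j\rangle .
$$
Changing $\mathbf t$ only translates the measures $\nu_j$. By Lemma~\ref{lem:pairing} and dominated convergence, $Q_{\mathbf t}$ is therefore weakly continuous in $\mathbf t$. Let $x_1,\dots,x_k\ge0$ and $y_j=x_1+\dots+x_j+(j-1)\varepsilon$. Then
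\begin{equation}\label{mixture}
\left(\frac{V(y_j+\varepsilon)-V(y_j)}{\varepsilon}\right)_{j\le k}\quad\text{has the law}\quad\int Q_{\mathbf t}\,p_{x_1}(dt_1)\cdots p_{x_k}(dt_k).
\end{equation}
Indeed, for the integrals of $\Xi^\delta$ this follows from the independence and stationarity of the increments of $B$, and we let $\delta\to0$.

\medskip\noindent{\bf Proof of (a).}
Let $f$ be bounded and continuous on $\R^k$, and put $\Phi(\mathbf t)=\int f\,dQ_{\mathbf t}-\int f\,d\tilde Q_{\mathbf t}$, where $\tilde Q_{\mathbf t}$ corresponds to $\tilde\Xi$. By \eqref{mixture} and the scaling of $B$,
$$
\E\,\Phi\left(x_1^{1/\alpha}\tau_1,\dots,x_k^{1/\alpha}\tau_k\right)=0\qquad\text{for all }x_1,\dots,x_k>0,
$$
where the $\tau_j$ are independent copies of $B_1$. In logarithmic coordinates, the bounded function $\Phi$ thus annihilates all translates of the density of $(\log\tau_1,\dots,\log\tau_k)$. The Fourier transform of this density has no zero, because
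$$
\E\left(B_1^{iu}\right)=\frac{\Gamma(1-iu/\alpha)}{\Gamma(1-iu)},\qquad u\in\R .
$$
By Wiener's theorem \citep[Chapter 9]{Rudin}, the translates of such a density span a dense subspace of $L^1(\R^k)$. Hence $\Phi=0$, by continuity, and $Q_{\mathbf t}=\tilde Q_{\mathbf t}$ for all $\varepsilon$, $k$ and $\mathbf t$.

It remains to recover the law of $\Xi$ from the $Q_{\mathbf t}$. Since $\alpha>\gamma$, we can choose $1<\theta<1+\alpha-\gamma$. Take $\varepsilon=m^{-\theta}$ and $t_j=1/m$ for all $j$. We claim that for every $s>0$,
\begin{equation}\label{drift}
\frac1m\sum_{j\le ms}U_j\overset{L^2}{\longrightarrow}\Xi(s),\qquad m\to\infty .
\end{equation}
The left-hand side is $\langle\Xi',\mu_m\rangle$, where, with $k=[ms]$,
$$
\hat\mu_m(\lambda)=\frac1m\sum_{j=1}^k\hat\nu_j(\lambda)=\frac1{m\varepsilon}\int_0^{k\varepsilon}\exp\left(i\lambda\left(B_x+\frac{\lceil x/\varepsilon\rceil}{m}\right)\right)dx .
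$$
Since $k\varepsilon\to0$, we have $B_{k\varepsilon}\to0$ almost surely. So $\hat\mu_m\to e_s$ pointwise and boundedly. To control large frequencies we use two bounds. First,
\begin{equation}\label{b1}
\E|\hat\mu_m(\lambda)|^2\le\frac1{(m\varepsilon)^2}\int_0^{k\varepsilon}\!\!\int_0^{k\varepsilon}e^{-|x-y|\Real\psi(\lambda)}dx\,dy\le\frac{C}{m\varepsilon|\lambda|^\alpha}.
\end{equation}
Second, for $l<j$ we have $\E(\hat\nu_j\overline{\hat\nu_l})=we^{-(j-l-1)\omega}$, where $\omega=\varepsilon\psi(\lambda)-i\lambda/m$, and $w$ satisfies $|w|\le1$ and does not depend on $j,l$. The imaginary parts of the two terms of $\omega$ have the same sign. For $|\lambda|\le m$ it follows that $|\lambda|/m\le|\omega|\le2$, and hence $|1-e^{-\omega}|\ge c|\lambda|/m$. Summing the geometric series,
\begin{equation}\label{b2}
\E|\hat\mu_m(\lambda)|^2\le\frac1{m^2}\left(k+\frac{4k}{|1-e^{-\omega}|}\right)\le\frac C{|\lambda|},\qquad0<|\lambda|\le m .
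\end{equation}
We use \eqref{b2} for $|\lambda|\le m$ and \eqref{b1} for $|\lambda|>m$. By \eqref{Gbound},
$$
\E\int_{|\lambda|>M}|\hat\mu_m|^2dG\le CM^{\gamma-1}+Cm^{\theta-1+\gamma-\alpha}.
$$
Both exponents are negative. Therefore $\E\int|\hat\mu_m-e_s|^2dG\to0$, which is \eqref{drift}. The same holds for $\tilde\Xi$. So the two processes have the same law on $[0,\infty)$, and then on $\R$ by stationarity of the increments.

\medskip\noindent{\bf Proof of (b).}
Fix $\varepsilon>0$. Put $V_x=V(x+2\varepsilon)-V(x+\varepsilon)$ and
$$
\beta(x)=\E(V(\varepsilon)V_x)=\int_\R e^{-x\psi}\left(\int_0^\varepsilon e^{-y\psi}dy\right)^2dG .
$$
The function $\beta$ is continuous on $[0,\infty)$. It tends to $0$ at infinity, because $G(\{0\})=0$.

Suppose that $\beta(x)\ne\beta(y)$ for some $x,y>0$. Then $V(\varepsilon)$ is a nondegenerate normal variable. Apply \eqref{mixture} with $k=2$ and $x_1=0$, and note that $U_1$ does not depend on $t_2$. Given the event $\{u\le V(\varepsilon)\le u+1\}$, the laws of $V_x$ and $V_y$ are then mixtures of one and the same kernel, with mixing laws $p_x$ and $p_y$. Their total variation distance is at most that between $p_x$ and $p_y$. The latter is less than $1$, since both laws have positive densities on $(0,\infty)$.

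On the other hand, $V$ is Gaussian. So, given the same event, $V_x/u$ and $V_y/u$ converge in probability as $u\to\infty$ to the distinct constants $\beta(x)/\E(V(\varepsilon)^2)$ and $\beta(y)/\E(V(\varepsilon)^2)$. The distance then tends to $1$, a contradiction.

Thus $\beta$ is constant, and hence zero. From $\beta(0)=0$ we get $\E(V(2\varepsilon)^2)=2\E(V(\varepsilon)^2)$ for every $\varepsilon$. As $\E(V(\varepsilon)^2)=o(\varepsilon)$ when $\varepsilon\to0$, by \eqref{Svar}, this forces $V=0$. Part (a) gives $\Xi=0$.
\end{proof}

\section{Limits of the partial sums of the sampled process}\label{sec:main}

Put
$$
\rho(r)=\frac{v(r)}{r^2},\qquad N(r)=\frac1{1-\E(e^{-\Delta_1/r})},\qquad r>0 .
$$
The function $\rho$ is positive, continuous and regularly varying with index $-\gamma$. The function $N$ increases continuously from $1$ to $\infty$ and is regularly varying with index $\alpha$ \citep[Corollary 8.1.7]{BGT}. We refer to the same book for Potter's bounds and Karamata's theorem. For $n\ge2$ define $b_n$ and $\Lambda_n$ by
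$$
N(b_n)=n,\qquad\Lambda_n=\sum_{h=2}^n\rho(b_h).
$$
The sequence $\rho(b_h)$ is regularly varying with index $-\gamma/\alpha$. So $\Lambda_\infty$ is finite if $\alpha<\gamma$ and infinite if $\alpha>\gamma$, and both cases occur if $\alpha=\gamma$.

Let $W$ be standard Brownian motion. Let $W^H$ be standard fractional Brownian motion with index $H=d+1/2$, and denote its spectral measure by $F_\infty(d\lambda)=c|\lambda|^{-2d}d\lambda$. For $\alpha>\gamma$ put
$$
c_{\alpha,d}^2=\int_\R\kappa_1\,dF_\infty=d(2d+1)\,\E\int_{[0,1]^2}|B_x-B_y|^{2d-1}dx\,dy .
$$
Unless a path space is named, processes converge in the sense of finite-dimensional distributions. We say that $\Xi$ has ergodic increments if its law is ergodic under the shifts $\Xi\mapsto\Xi(u+\cdot)-\Xi(u)$, $u\in\R$.

\begin{thm}\label{thm:main}
Assume {\rm(B1)}, {\rm(B2)}, and either {\rm(A1)} or {\rm(A2)}. Let $Z_n$ and $\Xi_r$ be given by \eqref{processes}.
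\begin{enumerate}
\item[(i)] Let $\alpha>1-2d$. Then $Z_n$ converges as $n\to\infty$ if and only if $\Xi_r$ converges as $r\to\infty$. The limits $Z$ and $\Xi$ satisfy
$$
Z\overset{d}{=}c_{\alpha,d}^{-1}\,\cS\Xi,
$$
the law of each determines the law of the other, and $Z_n$ converges in $D[0,\infty)$. If $\alpha=1$, then $Z\overset d=\Xi$. If $\alpha<1$, then $Z$ is not a Gaussian process unless it vanishes.

\item[(ii)] Let $\alpha<1-2d$, or $\alpha=1-2d$ and $\Lambda_\infty<\infty$. Then $Z_n\fdd\sqrt A\,W$, where $A\ge0$ is independent of $W$ and $\E(A)=1$. We have $A=1$ if $X$ is weakly mixing, or if $X$ is ergodic and $\Delta_1$ is not arithmetic.

\item[(iii)] Let $\alpha=1-2d$ and $\Lambda_\infty=\infty$. If $Z_n$ converges, its limit is $\sqrt A\,W$, where $A\ge0$ is independent of $W$ and $\E(A)\le1$. If $\Xi_r$ converges to a process $\Xi$ with ergodic increments and $\E(\Xi(1)^2)=1$, then $Z_n\fdd W$.
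\end{enumerate}
\end{thm}

\begin{proof}
Conditioning on the sampling times gives $\sigma_n^2=\int k_n\,dF$, where
\begin{equation}\label{kn}
k_n(\lambda)=\E\left|\sum_{k=1}^ne^{i\lambda T_k}\right|^2=n+2\Real\sum_{m=1}^{n-1}\sum_{h=1}^m\varphi(\lambda)^h\le\min\left(n^2,\frac{6n}{|1-\varphi(\lambda)|}\right).
\end{equation}
The spectral measure of $\Xi_r$ is $F_r(\cdot)=F(\cdot/r)/\rho(r)$. We need the following scaling properties.

\begin{lem}\label{lem:scaling}
As $r\to\infty$:
\begin{enumerate}
\item[(a)] $T_{[N(r)x]}/r$ converges in law to $B_x$ in $D[0,\infty)$, and $N(r)(1-\varphi(\lambda/r))\to\psi(\lambda)$ locally uniformly;
\item[(b)] the covariance of $\Xi_r$ converges to that of $W^H$, $F_r\to F_\infty$ vaguely, the processes $\Xi_r$ are tight in $C(\R)$, and all their limit points belong to $\cC$.
\end{enumerate}
\end{lem}

For integers $j\ge0$ put
$$
I_j=\{2^{-j-1}<|\lambda|\le2^{-j}\},\qquad N_j=N(2^j),\qquad s_j=N_j\,\rho(2^j).
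$$
By Lemma~\ref{lem:scaling} there is $j_0$ such that, uniformly in $j\ge j_0$ and $\lambda\in I_j$,
\begin{equation}\label{shell}
F(I_j)\asymp F([-2^{-j},2^{-j}])\asymp\rho(2^j),\qquad|1-\varphi(\lambda)|\asymp\frac1{N_j},\qquad1-|\varphi(\lambda)|^2\asymp\frac1{N_j}\ \text{ if }\alpha<1 .
\end{equation}
Assumption (B2) enters only through the next lemma.

\begin{lem}\label{lem:alias}
{\rm(a)} If $\Lambda_\infty=\infty$, then $\int_{|\lambda|>2^{-j_0}}k_n\,dF=o(n\Lambda_n)$.

{\rm(b)} If $\alpha<1$, then $\int_\R|\varphi|^{2h}dF\le C\rho(b_h)$ for all $h\ge2$.
\end{lem}

\noindent{\bf Proof of (i).}
Here $\Lambda_n\asymp n\rho(b_n)$ by Karamata's theorem, and $N\rho$ is regularly varying with index $\alpha-\gamma>0$. Fix $t>0$. By \eqref{kn}, \eqref{shell} and Lemma~\ref{lem:alias}(a), for every $M\ge1$ and $n\to\infty$,
$$
\int_{|\lambda|>M/b_n}k_{[nt]}\,dF\le Cn\sum_{j\ge j_0,\ 2^j\le b_n/M}s_j+o(n\Lambda_n)\le\left(CM^{\gamma-\alpha}+o(1)\right)n^2\rho(b_n),
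$$
where $C$ does not depend on $M$. In other words,
\begin{equation}\label{tail}
\lim_{M\to\infty}\limsup_{n\to\infty}\int_{|\lambda|>M}n^{-2}k_{[nt]}(\lambda/b_n)\,F_{b_n}(d\lambda)=0 .
\end{equation}
By Lemma~\ref{lem:scaling}, $n^{-2}k_{[nt]}(\lambda/b_n)\to\kappa_t(\lambda)$ locally uniformly and $F_{b_n}\to F_\infty$ vaguely. Hence
\begin{equation}\label{var}
\sigma_n^2\sim c_{\alpha,d}^2\,n^2\rho(b_n).
\end{equation}
Now let $Z_n^\delta(t)=n^{-1}\sum_{k\le nt}\Xi_{b_n}^\delta(T_k/b_n)$. We have
\begin{equation}\label{smooth}
\E\left(\frac{S_{[nt]}}{n\sqrt{\rho(b_n)}}-Z_n^\delta(t)\right)^2=\int_\R\left|1-\frac{e_\delta(\lambda)}\delta\right|^2n^{-2}k_{[nt]}(\lambda/b_n)\,F_{b_n}(d\lambda).
\end{equation}
The function $e_\delta/\delta$ is bounded by $1$ and tends to $1$ locally uniformly. By \eqref{tail}, the right-hand side of \eqref{smooth} therefore vanishes when $n\to\infty$ and then $\delta\to0$.

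Suppose that $\Xi_{b_n}\to\Xi$ in law in $C(\R)$ along a subsequence. By independence, this holds jointly with the convergence of $T_{[n\cdot]}/b_n$ to $B$. Skorokhod's representation and bounded convergence give $Z_n^\delta(t)\fdd\int_0^t\Xi^\delta(B_x)dx$. With \eqref{Sdef}, \eqref{var} and \eqref{smooth}, we obtain along the same subsequence
\begin{equation}\label{direct}
Z_n\fdd c_{\alpha,d}^{-1}\,\cS\Xi .
\end{equation}
Since the $\Xi_r$ are tight, this proves the direct implication.

Conversely, let $Z_n\fdd Z$. Every limit point $\Xi$ of the tight sequence $\Xi_{b_n}$ belongs to $\cC$, and it satisfies $\cS\Xi\overset d=c_{\alpha,d}Z$ by \eqref{direct}. By Proposition~\ref{prop:inv}(a) there is only one such law, so $\Xi_{b_n}$ converges. Since $b_{n+1}/b_n\to1$, the whole family $\Xi_r$ converges.

By \eqref{var}, $\sigma_n^2$ is regularly varying with index $2-\gamma/\alpha>1$. Thus there is $\epsilon>0$ such that $\sigma_m^2/\sigma_n^2\le C(m/n)^{1+\epsilon}$ when $m/n$ is bounded. This gives tightness in $D[0,\infty)$ \citep[Theorem 15.6]{Bill}. The last two assertions follow from $c_{1,d}=1$ and from Proposition~\ref{prop:inv}(b).

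\medskip\noindent{\bf Martingale approximation.}
In the remaining cases $\alpha<1$. Write $X_t=\int e^{i\lambda t}\zeta(d\lambda)$ for the spectral representation. For a symmetric Borel set $I$ on which $|1-\varphi|$ is bounded away from zero, put
$$
X_t^I=\int_Ie^{i\lambda t}\zeta(d\lambda),\qquad g_I(t)=\int_I\frac{e^{i\lambda t}}{1-\varphi(\lambda)}\,\zeta(d\lambda),\qquad D_k(I)=g_I(T_k)-g_I(T_{k-1})+X^I_{T_{k-1}} .
$$
We have $\E(g_I(t+\Delta_1)\mid X)=g_I(t)-X_t^I$. So the $D_k(I)$ are stationary martingale differences for the filtration $\sigma(X,\Delta_1,\dots,\Delta_k)$. They are additive in $I$, and
\begin{equation}\label{Dvar}
\E\left(D_k(I)^2\mid\Delta_k\right)=\int_I\frac{|e^{i\lambda\Delta_k}-\varphi(\lambda)|^2}{|1-\varphi(\lambda)|^2}F(d\lambda),\qquad\E\left(D_k(I)^2\right)=\int_I\frac{1-|\varphi|^2}{|1-\varphi|^2}\,dF .
\end{equation}
The sum $\sum_{k\le m}(X^I_{T_k}-D_k(I))$ telescopes to $(g_I-X^I)(0)-(g_I-X^I)(T_m)$. As disjoint sets of frequencies give orthogonal contributions,
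\begin{equation}\label{approx}
\E\left(S_m-\sum_{k=1}^mD_k(I)\right)^2\le\int_{\R\setminus I}k_m\,dF+4\int_I\frac{dF}{|1-\varphi|^2}.
\end{equation}

\medskip\noindent{\bf Proof of (ii).}
By Lemma~\ref{lem:alias}(b),
$$
\int_\R\frac{dF}{1-|\varphi|^2}=\sum_{h\ge0}\int_\R|\varphi|^{2h}dF<\infty .
$$
Thus $|\varphi|<1$ $F$-almost everywhere. Since $1-|\varphi|^2\le2|1-\varphi|$, we also have $\int|1-\varphi|^{-1}dF<\infty$, which is the condition of \citet{GL}. We recall their argument.

Take $I=\{|1-\varphi|>\epsilon\}$ and let $\epsilon\to0$. By \eqref{Dvar}, the $D_k(I)$ converge in $L^2$ to stationary martingale differences $D_k$ with $0<\E(D_1^2)<\infty$. By \eqref{kn} and \eqref{approx}, $\E(S_m-\sum_{k\le m}D_k)^2=o(m)$. By the ergodic theorem, $m^{-1}\sum_{k\le m}D_k^2/\E(D_1^2)$ converges in $L^1$ to a variable $A$ with mean $1$. The martingale central limit theorem \citep[Theorem 3.2]{HH} and the Cram\'er--Wold device give $Z_n\fdd\sqrt A\,W$.

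We have $A=1$ if the stationary Markov chain $(X_{T_k+\cdot})_{k\ge0}$ is ergodic. A square-integrable functional of $X$ is invariant under the transition operator of this chain exactly when its spectral measure is carried by $\{\varphi=1\}$. This set is countable, and it equals $\{0\}$ if $\Delta_1$ is not arithmetic. Under either assumption in (ii), the functional is therefore constant, and the chain is ergodic.

\medskip\noindent{\bf Proof of (iii).}
Now $N\rho$ is slowly varying, so $s_{j+1}/s_j\to1$, while $N_{j+1}/N_j\to2^\alpha$. With $J=[\log_2b_n]$ this gives
\begin{equation}\label{sums}
\sum_{j=j_0}^Js_j\asymp\Lambda_n,\qquad\sum_{j=j_0}^JN_js_j\asymp n^2\rho(b_n)\asymp ns_J=o(n\Lambda_n).
\end{equation}
Let $D_{n,k}=\sum_{j=j_0}^JD_k(I_j)$. By \eqref{shell}, \eqref{Dvar} and \eqref{sums}, $\E(D_{n,1}^2)\asymp\Lambda_n$. Apply \eqref{approx} with $I=I_{j_0}\cup\dots\cup I_J$ and $m=[nt]$. The frequencies above $2^{-j_0}$ contribute $o(n\Lambda_n)$, by Lemma~\ref{lem:alias}(a). Those below $2^{-J-1}$ contribute $O(n^2\rho(b_n))$, and the integral over $I$ is $O(\sum_{j\le J}N_js_j)$. Consequently
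\begin{equation}\label{critapprox}
\sigma_n^2\sim n\E(D_{n,1}^2)\asymp n\Lambda_n,\qquad\frac{\sigma_{[nt]}^2}{\sigma_n^2}\to t,\qquad Z_n(t)-\frac1{\sigma_n}\sum_{k\le nt}D_{n,k}\overset{L^2}{\longrightarrow}0 .
\end{equation}

Suppose that $Z_n\fdd Z$. By \eqref{critapprox}, $Z$ is self-similar with index $1/2$, it has stationary increments, and $\E(Z(t)^2)\le t$. It is a martingale, being a limit of martingales that are bounded in $L^2$ at each time. Since it is continuous in $L^2$, it has a c\`adl\`ag version that is a martingale for its right-continuous completed filtration $(\mathcal F_t)$.

The quadratic variation $[Z]$ has stationary increments, it is self-similar with index $1$, and $\E([Z]_1)\le1$. Such a process is a random straight line, as observed by \citet{Vervaat}. Indeed, $[Z]_s/s$ converges almost surely as $s\to\infty$, by the ergodic theorem. So $[Z]_{st}/(st)-[Z]_s/s\to0$, although this variable has the law of $[Z]_t/t-[Z]_1$ for every $s$. Hence $[Z]_t=At$ with $A=[Z]_1$. It follows that $Z$ is continuous and that $A$ is $\mathcal F_0$-measurable. By L\'evy's characterization, given $A$, the process $Z$ is a Brownian motion with variance $A$.

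Finally, suppose that $\Xi_r\fdd\Xi$, where $\Xi$ has ergodic increments and $\E(\Xi(1)^2)=1$. We show in Subsection~\ref{sub:qv} that
\begin{equation}\label{qv}
\frac1{\sigma_n^2}\sum_{k\le nt}D_{n,k}^2\overset{L^1}{\longrightarrow}t\qquad\text{for every }t>0 .
\end{equation}
The left-hand side increases in $t$ and the limit is continuous, so $\max_{k\le nt}D_{n,k}^2/\sigma_n^2\to0$ in probability. By \eqref{qv} this maximum is uniformly integrable, and it tends to $0$ in $L^1$. This property and \eqref{qv} are the hypotheses of the invariance principle for martingale arrays \citep[Theorem 3.2]{McLeish}. With \eqref{critapprox} we obtain $Z_n\fdd W$.
\end{proof}

\begin{rem}\label{rem:short}
Under the second alternative of (B2), the proof of Lemma~\ref{lem:alias}(b) uses only the bound $\sigma_X=O(\rho)$. The conclusions of (ii) therefore hold, without (B1) and (B2), whenever (A2) holds with $\alpha<1$, $X\ne0$, and $\sigma_X(t)=O(t^{-\gamma'})$ for some $\gamma'\in(\alpha,1)$.
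\end{rem}

We give two applications. The first is a process version of the theorem of \citet{OP26}.

\begin{cor}\label{cor:levy}
Let $X$ be given by \eqref{CMA} with $0<d<1/2$, and assume {\rm(A1)} or {\rm(A2)}. Then $Z_n$ converges to $W^H$ if $\alpha=1$, to $c_{\alpha,d}^{-1}\,\cS W^H$ if $1-2d<\alpha<1$, and to $W$ if $\alpha\le1-2d$.
\end{cor}

\begin{proof}
The process $X$ is mixing, and $\sigma_X(t)\sim Ct^{2d-1}$ \citep[Lemma 3]{OP26}. So (B1) and (B2) hold. A linear combination of values of $\Xi_r$ has the form $\int f_r\,dL$, where $\int f_r^2$ converges to the variance of the same combination of values of $W^H$. Moreover $\sup|f_r|\le Cr^d/\sqrt{v(r)}\to0$. Such integrals are asymptotically normal \citep[Proposition 1]{OP26}. Hence $\Xi_r\fdd W^H$, which has ergodic increments, and Theorem~\ref{thm:main} applies.
\end{proof}

Given $B$, the variable $\cS W^H(1)$ is normal with variance $d(2d+1)\int_{[0,1]^2}|B_x-B_y|^{2d-1}dx\,dy$. This is the normal variance mixture of \citet{OP24,OP26}. Theorem~\ref{thm:main}(i) also identifies the domain of attraction of the corresponding process: under its assumptions, $Z_n\fdd c_{\alpha,d}^{-1}\,\cS W^H$ exactly when $\Xi_r\fdd W^H$.

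\begin{cor}\label{cor:hermite}
Let $\xi$ be a moving average \eqref{CMA} with unit variance, driven by Brownian motion, with a bounded kernel and memory parameter $0<d_0<1/2$. Let $X_t=f(\xi_t)$ be centered and square integrable. Suppose that the first nonzero Hermite coefficient of $f$ has order $p$ and is positive. Assume {\rm(A2)} with $\alpha<1$.
\begin{enumerate}
\item[(a)] If $p(1-2d_0)<\alpha$, define $d$ by $1-2d=p(1-2d_0)$. Then $Z_n\fdd c_{\alpha,d}^{-1}\,\cS\Xi$, where $\Xi$ is the standard Hermite process of order $p$ and index $d+1/2$.
\item[(b)] If $p(1-2d_0)\ge\alpha$, then $Z_n\fdd W$.
\end{enumerate}
\end{cor}

\begin{proof}
The process $X$ is mixing, and the Hermite expansion gives $\sigma_X(t)\sim Ct^{-p(1-2d_0)}$. If $p(1-2d_0)>\alpha$, we apply Remark~\ref{rem:short}. Otherwise $p(1-2d_0)<1$, and $\Xi_r$ converges to the standard Hermite process by \citet{Taqqu}; see also \citet{DM}. This process has variance $1$ at time $1$. Its increments are ergodic, since they are a factor of those of Brownian motion. So Theorem~\ref{thm:main} applies.
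\end{proof}

In both corollaries the limit on the critical line is standard normal. This is not a consequence of mixing and of the form of the covariance, as the next result shows. A similar loss of variance was found by \citet{ZWV} for a reversible Markov chain.

\begin{prop}\label{prop:half}
Let $0<\alpha<1$ and $P(\Delta_1>x)=x^{-\alpha}$ for $x\ge1$. There is a centered, mixing stationary process $X$, with moments of all orders and $\sigma_X(t)=Ct^{-\alpha}$ for $t\ge1$, such that
$$
S_n/\sigma_n\overset d\longrightarrow\mathcal N(0,1/2).
$$
\end{prop}

The proof is in Subsection~\ref{sub:half}. We do not obtain a necessary and sufficient condition for convergence in case (iii).

\section{Technical proofs}\label{sec:tech}

We use two consequences of the definition of $N$, valid for $r>0$ and $h\ge1$:
\begin{equation}\label{elementary}
\E\min(1,\Delta_1/r)\le\frac2{N(r)},\qquad P(T_h\le r)\le e\,\E(e^{-T_h/r})\le e^{1-h/N(r)} .
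\end{equation}

\subsection{Completion of the proof of Theorem \ref{thm:main}}\label{sub:qv}

It remains to prove \eqref{qv}. For $j\ge j_0$ and $q\ge0$ put
$$
R_{j,q}(m)=\sum_{k\le m}\Big(D_k(I_j)D_k(I_{j+q})-\E\big(D_k(I_j)D_k(I_{j+q})\big)\Big).
$$
By \eqref{critapprox}, it is enough to show that
\begin{equation}\label{goal}
\sum_{q\ge0}\ \sum_{j=j_0}^{J-q}\E|R_{j,q}(nt)|=o(n\Lambda_n).
\end{equation}
The hypothesis on $\Xi$ is used only in the following lemma, which is proved in Subsection~\ref{sub:lemmas}.

\begin{lem}\label{lem:lln}
Let $\alpha=\gamma$, and let $\Xi_r\fdd\Xi$, where $\Xi$ has ergodic increments and $\E(\Xi(1)^2)=1$. Then for every $q\ge0$,
$$
\lim_{K\to\infty}\limsup_{j\to\infty}\frac{\E|R_{j,q}(KN_j)|}{KN_js_j}=0 .
$$
\end{lem}

\noindent{\bf Distant bands.}
We have $|e^{i\lambda u}-\varphi(\lambda)|\le\min(2,|\lambda u|)+|1-\varphi(\lambda)|$. By \eqref{shell} and \eqref{Dvar},
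$$
\E\left(D_k(I_j)^2\mid\Delta_k\right)^{1/2}\le C\left(\frac{s_j}{N_j}\right)^{1/2}\left(1+N_j\min(1,2^{-j}\Delta_k)\right).
$$
The last factor is at most $2N_j$, and its mean is at most $3$ by \eqref{elementary}. We apply the conditional Cauchy--Schwarz inequality, using the first fact for the band $j$ and the second for the band $j+q$. With Potter's bounds this gives
\begin{equation}\label{cross}
\E|D_k(I_j)D_k(I_{j+q})|\le C\left(\frac{s_js_{j+q}N_j}{N_{j+q}}\right)^{1/2}\le C\,2^{-\alpha q/4}(s_j+s_{j+q}).
\end{equation}
By \eqref{sums}, the terms of \eqref{goal} with $q>q_0$ add up to at most $C2^{-\alpha q_0/4}n\Lambda_n$. So it suffices to treat each fixed $q$.

\medskip\noindent{\bf Neighbouring bands.}
Fix $q$ and $\epsilon>0$. By Lemma~\ref{lem:lln}, there are $K\ge1$ and $j_1\ge j_0$ such that $\E|R_{j,q}(KN_j)|\le\epsilon KN_js_j$ for $j\ge j_1$. Cut $\{1,\dots,[nt]\}$ into blocks of length $[KN_j]$ and one shorter block. By stationarity, and by \eqref{cross} for the shorter block,
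$$
\E|R_{j,q}(nt)|\le2\epsilon\,nt\,s_j+CKN_js_j,\qquad j\ge j_1 .
$$
By \eqref{sums}, the sum of these bounds over $j\le J$ is at most $C\epsilon n\Lambda_n+o(n\Lambda_n)$. The indices $j<j_1$ contribute $O(n)=o(n\Lambda_n)$. Since $\epsilon$ is arbitrary, \eqref{goal} follows. This proves \eqref{qv}. \qed

\subsection{Proof of Proposition \ref{prop:half}}\label{sub:half}

Consider a Poisson process of intervals $[s,s+l]$ with intensity $l^{-\alpha-2}ds\,dl$ on $\R\times[1,\infty)$. Let $X_t$ be the number of intervals containing $t$, minus its mean $1/\alpha$. This is the infinite-source Poisson process. It is stationary and mixing, its marginals are centered Poisson, and
$$
\sigma_X(t)=\int_1^\infty(l-t)_+\,l^{-\alpha-2}dl=\frac{t^{-\alpha}}{\alpha(\alpha+1)},\qquad t\ge1 .
$$
Here $N(r)\sim r^\alpha/\Gamma(1-\alpha)$. By \eqref{elementary}, every negative moment of $T_h/b_h$ is bounded in $h$. With Lemma~\ref{lem:scaling}(a), this gives, for some $c_0>0$,
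\begin{equation}\label{exmom}
\E(\sigma_X(T_h))\sim c_0/h,\qquad\E(\sigma_X(T_h)^2)\le C/h^2,\qquad\sigma_n^2\sim2c_0\,n\log n .
\end{equation}
Define $r=r_n$ by $r^\alpha=\sqrt n\log\log n$. We separate the intervals according to whether $l>r$ or $l\le r$.

\medskip\noindent{\bf Long intervals.}
The expected number of long intervals that contain one of $T_1,\dots,T_n$ is at most
$$
\int_r^\infty\big(l+n\E\min(\Delta_1,l)\big)\,l^{-\alpha-2}dl\le C(r^{-\alpha}+nr^{-2\alpha})\to0 .
$$
Their centering contributes $nr^{-\alpha}/\alpha=o(\sigma_n)$ in absolute value. So their contribution to $S_n/\sigma_n$ tends to $0$ in probability.

\medskip\noindent{\bf Short intervals.}
Given the sampling times, their contribution is the compensated Poisson integral of
$$
f(s,l)=\#\{1\le k\le n:T_k\in[s,s+l]\}\,\ind{l\le r}.
$$
Let $M_p$ be the integral of $f^p$ against the intensity. After division by $\sigma_n$, the conditional characteristic function at $u$ is
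$$
\exp\left(-\frac{u^2M_2}{2\sigma_n^2}+O\left(\frac{|u|^3M_3}{\sigma_n^3}\right)\right).
$$
It therefore suffices to show that $M_3/\sigma_n^3\to0$ and $M_2/\sigma_n^2\to1/2$ in probability.

We have $\int f(s,l)^3ds\le l\sum_{k\le n}(\#\{i:|T_i-T_k|\le l\})^2$. By \eqref{elementary}, each square has mean at most $CN(l)^2\le Cl^{2\alpha}$. Hence $\E(M_3)\le Cnr^\alpha=o(\sigma_n^3)$.

Next, $M_2=\sum_{i,k\le n}\sigma^{(r)}(|T_i-T_k|)$, where $\sigma^{(r)}(t)=\int_1^r(l-t)_+l^{-\alpha-2}dl$. This function vanishes for $t\ge r$, and $0\le\sigma_X-\sigma^{(r)}\le r^{-\alpha}/\alpha$. By \eqref{exmom},
$$
\sum_{h\le r^\alpha}\E(\sigma^{(r)}(T_h))\sim c_0\log r^\alpha\sim\frac{c_0}2\log n .
$$
For $h>r^\alpha$, the Cauchy--Schwarz inequality, \eqref{elementary} and \eqref{exmom} give $\E(\sigma^{(r)}(T_h))\le Ch^{-1}e^{-ch/r^\alpha}$. These terms have a bounded sum. Thus $\E(M_2)\sim c_0n\log n\sim\sigma_n^2/2$.

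Finally, for fixed $h$, two of the variables $\sigma^{(r)}(T_{i+h}-T_i)$ are independent when their indices differ by at least $h$. By \eqref{exmom}, their sum over $i\le n-h$ has variance at most $Cn/h$. So the standard deviation of $M_2$ is at most $C\sum_{h<n}(n/h)^{1/2}\le Cn=o(\sigma_n^2)$. \qed

\subsection{Proofs of the lemmas}\label{sub:lemmas}

\begin{proof}[\bf Proof of Lemma \ref{lem:pairing}]
By independence and Fubini's theorem,
$$
\E\left(\int\Xi^\delta d\nu-\int\Xi^{\delta'}d\nu\right)^2=\E\int_\R\left|\frac{e_\delta}\delta-\frac{e_{\delta'}}{\delta'}\right|^2|\hat\nu|^2dG,\qquad\E\left(\int\Xi^\delta d\nu\right)^2=\E\int_\R\left|\frac{e_\delta}\delta\right|^2|\hat\nu|^2dG .
$$
Since $|e_\delta/\delta|\le1$ and $e_\delta/\delta\to1$, dominated convergence gives the existence of the limit and its second moment. Linearity is clear. Also $\int_0^s\Xi^\delta(u)du=\delta^{-1}\int_0^\delta(\Xi(s+u)-\Xi(u))du\to\Xi(s)$.
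\end{proof}

\begin{proof}[\bf Proof of Lemma \ref{lem:scaling}]
(a) By regular variation of $N$, for $u>0$,
$$
\E\left(e^{-uT_{[N(r)x]}/r}\right)=\left(1-\frac1{N(r/u)}\right)^{[N(r)x]}\to e^{-xu^\alpha}.
$$
For random walks, convergence at one time implies convergence in $D[0,\infty)$. It also follows that $\varphi(\lambda/r)^{[N(r)]}\to e^{-\psi(\lambda)}$ locally uniformly. The limit has no zero, so we may take continuous logarithms. As $\varphi(\lambda/r)\to1$ locally uniformly, this gives the second assertion.

(b) We have $\E(\Xi_r(t)^2)=v(r|t|)/v(r)\to|t|^{1+2d}$. By stationarity of the increments, the covariances converge. The Fourier transform of the finite measure $|e_\delta|^2F_r$ is the covariance function of $\Xi_r(\cdot+\delta)-\Xi_r(\cdot)$. By the continuity theorem, $|e_\delta|^2F_r\to|e_\delta|^2F_\infty$ weakly. Since $e_\delta$ has no zero on $[-1/\delta,1/\delta]$ and $\delta$ is arbitrary, $F_r\to F_\infty$ vaguely.

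The function $v(u)/u^{1+d}$ is bounded on bounded intervals and regularly varying with index $d>0$. Hence $v(rt)/v(r)\le Ct^{1+d}$ for $0<t\le1$ and large $r$. Kolmogorov's criterion gives tightness. Limit points are centered by uniform integrability, and they satisfy the variance bound of $\cC$ by Fatou's lemma.
\end{proof}

\begin{proof}[\bf Proof of Lemma \ref{lem:alias}]
It is enough to consider large $h$. We write $\sum'$ for a sum over the $j\ge j_0$ with $2^j\le b_h$. Let $f$ be positive, continuous and regularly varying. With $x=b_h/2^j$, Potter's bounds give $f(2^j)\le Cx^Cf(b_h)$ and $h/N_j\ge cx^{\alpha/2}$. Therefore, for each $c>0$,
\begin{equation}\label{dyadic}
{\sum}'f(2^j)\,e^{-ch/N_j}\le Cf(b_h).
\end{equation}
If $\alpha<1$, then \eqref{shell} gives $|\varphi|^{2h}\le e^{-ch/N_j}$ on $I_j$. Using \eqref{dyadic} with $f=\rho$ and with $f(r)=1/r$, we get
\begin{equation}\label{low}
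\int_{|\lambda|\le2^{-j_0}}|\varphi|^{2h}dF\le C\rho(b_h),\qquad\int_{|\lambda|\le2^{-j_0}}|\varphi(\lambda)|^{2h}d\lambda\le\frac C{b_h}.
\end{equation}

Suppose first that $\limsup_{|\lambda|\to\infty}|\varphi(\lambda)|<1$. Then $\sup_{|\lambda|>2^{-j_0}}|\varphi(\lambda)|<1$. By \eqref{kn} the integral in (a) is $O(n)$, and (b) follows from \eqref{low}.

Suppose now that $\sigma_X$ is regularly varying with index $-\gamma$. Then $\sigma_X\sim d(2d+1)\rho$. Put $\bar\rho(t)=\rho(\max(1,|t|))$. For any real random variable $U$, a dyadic decomposition gives
\begin{equation}\label{rhobar}
\E(\bar\rho(U))\le C\rho(b_h)+C{\sum}'\rho(2^j)P(|U|\le2^j).
\end{equation}

(a) Take a smooth even function $0\le\chi\le1$, supported in $[-2^{-j_0},2^{-j_0}]$, with $\chi(0)=1$. It is the Fourier transform of a Schwartz function $w$ with integral $1$. By regular variation of $\sigma_X$,
$$
\tilde\sigma(t):=\int_\R e^{i\lambda t}(1-\chi(\lambda))F(d\lambda)=\sigma_X(t)-(w*\sigma_X)(t)=o(\rho(t)),\qquad t\to\infty .
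$$
By \eqref{elementary}, \eqref{dyadic} and \eqref{rhobar}, $\E(\bar\rho(T_h))\le C\rho(b_h)$. Moreover $\tilde\sigma$ is bounded, and $P(T_h\le r)$ decays exponentially in $h$ for fixed $r$. Hence $\E|\tilde\sigma(T_h)|=o(\rho(b_h))$. Since $\Lambda_n\to\infty$,
$$
\int_{|\lambda|>2^{-j_0}}k_n\,dF\le\int_\R k_n(1-\chi)\,dF\le2n\sum_{h=0}^{n-1}\E|\tilde\sigma(T_h)|=o(n\Lambda_n).
$$

(b) Let $U$ be the difference of two independent copies of $T_h$, so that $\int|\varphi|^{2h}dF=\E(\sigma_X(U))$. By Esseen's concentration inequality and the second bound in \eqref{low},
$$
P(|U|\le2^j)\le C2^j\int_{|\lambda|\le2^{-j}}|\varphi(\lambda)|^{2h}d\lambda\le C\,\frac{2^j}{b_h},\qquad j\ge j_0 .
$$
Since $\gamma<1$, we have $\sum'2^j\rho(2^j)\le Cb_h\rho(b_h)$. The result follows from \eqref{rhobar} and $|\sigma_X|\le C\bar\rho$.
\end{proof}

\begin{proof}[\bf Proof of Lemma \ref{lem:lln}]
Put $r=2^j$. Constants may depend on $q$.

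\medskip\noindent{\bf Step 1: convergence of the two bands.}
Let $\zeta_r(\cdot)=\zeta(\cdot/r)/\sqrt{\rho(r)}$, so that $\Xi_r(t)=\int e_t\,d\zeta_r$. Define the stationary $\R^2$-valued process
$$
\eta_j(u)=\frac{\big(g_{I_j}(ru),\,g_{I_{j+q}}(ru)\big)}{\sqrt{N_js_j}}=\int_\R e^{i\lambda u}f_j(\lambda)\,\zeta_r(d\lambda),\qquad f_j(\lambda)=\frac{\big(\mathbf 1_{I_0}(\lambda),\mathbf 1_{I_q}(\lambda)\big)}{N_j(1-\varphi(\lambda/r))}.
$$
By Lemma~\ref{lem:scaling}(a), $f_j$ converges uniformly to $f=(\mathbf 1_{I_0},\mathbf 1_{I_q})/\psi$.

The limit $\Xi$ is self-similar with index $H$, and $\E(\Xi(1)^2)=1$. So its spectral measure is $F_\infty$. Write $\Xi(t)=\int e_t\,d\zeta_\infty$ and $\eta(u)=\int e^{i\lambda u}f(\lambda)\zeta_\infty(d\lambda)$. The process $\eta$ is a factor of the increments of $\Xi$, so it is stationary and ergodic.

The function $f$ can be approximated in $L^2(F_\infty)$ by finite sums $f^*=\sum_lc_le_{t_l}$ with $c_l\in\R^2$. For such a sum,
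$$
\int e^{i\lambda u}f^*d\zeta_r=\sum_lc_l\big(\Xi_r(u+t_l)-\Xi_r(u)\big),\qquad\int|f_j-f^*|^2dF_r\to\int|f-f^*|^2dF_\infty .
$$
To see the last limit, expand the square. The term $\int|f^*|^2dF_r$ converges with the covariance of $\Xi_r$, and the other terms converge by vague convergence. It follows that $\eta_j\fdd\eta$ and $\E|\eta_j(0)|^2\to\E|\eta(0)|^2$. In particular, the variables $|\eta_j(0)|^2$ are uniformly integrable. As $f_j$ is supported in $[-1,1]$,
\begin{equation}\label{etamod}
\E|\eta_j(u)-\eta_j(0)|^2\le C\min(1,u^2),
\end{equation}
and so $\eta_j\to\eta$ in law in $C(\R,\R^2)$.

\medskip\noindent{\bf Step 2: truncation.}
Put $w_k=\eta_j(T_k/r)-\eta_j(T_{k-1}/r)$, and let $\Pi(w)$ be the product of the two coordinates of $w\in\R^2$. By \eqref{elementary} and \eqref{etamod}, $\E|w_k|^2\le C/N_j$. By \eqref{shell}, the vector $(D_k(I_j),D_k(I_{j+q}))/\sqrt{N_js_j}$ differs from $w_k$ by $O(1/N_j)$ in $L^2$. Hence
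$$
\E\left|\frac{D_k(I_j)D_k(I_{j+q})}{N_js_j}-\Pi(w_k)\right|\le CN_j^{-3/2}.
$$
Let $M\ge1$. Again by \eqref{elementary} and \eqref{etamod},
$$
\E\left(|w_k|^2\ind{\Delta_k\le r/M}\right)\le\frac C{MN_j},\qquad P(\Delta_k>r/M)\le\frac{2M}{N_j}.
$$
By uniform integrability, there is a bounded continuous truncation $\Pi_M$ of $\Pi$ such that
$$
\E\big|(\Pi-\Pi_M)(\eta_j(u)-\eta_j(u'))\big|\le M^{-2}\qquad\text{for all }j,u,u'.
$$
Put $\Theta_j(K)=\sum_{k\le KN_j}\ind{\Delta_k>r/M}\Pi_M(w_k)$. The preceding bounds give, with $C$ independent of $K$ and $M$,
\begin{equation}\label{trunc}
\frac{\E|R_{j,q}(KN_j)|}{KN_js_j}\le\frac{\E|\Theta_j(K)-\E\Theta_j(K)|}K+\frac CM+CN_j^{-1/2}.
\end{equation}

\medskip\noindent{\bf Step 3: passage to the limit.}
Convergence in $D[0,\infty)$ in Lemma~\ref{lem:scaling}(a) carries with it the endpoints of the finitely many jumps larger than $1/M$ before time $K$. With Step 1 and independence, $\Theta_j(K)$ therefore converges in law to
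$$
\Theta(K)=\sum_{x\le K}\ind{B_x-B_{x-}>1/M}\,\Pi_M\big(\eta(B_x)-\eta(B_{x-})\big),
$$
where $B$ is independent of $\eta$. The variable $|\Theta_j(K)|$ is at most a constant times a binomial variable with bounded mean. So $\E|\Theta_j(K)-\E\Theta_j(K)|\to\E|\Theta(K)-\E\Theta(K)|$.

Let $\pi_B$ be the L\'evy measure of $B$, and put
$$
y(u)=\int_{1/M}^\infty\Pi_M\big(\eta(u+t)-\eta(u)\big)\,\pi_B(dt).
$$
Given $\eta$, the process $\Theta(K)-\int_0^Ky(B_x)dx$ is a compensated sum of jumps, with mean zero and second moment $O(K)$ for fixed $M$. The process $y$ is bounded, continuous, stationary and ergodic. So the spectral measure $F_y$ of $y-\E(y(0))$ has no atom at $0$. By \eqref{kappa} and dominated convergence,
$$
\Var\left(\frac1K\int_0^Ky(B_x)\,dx\right)=\int_\R\frac{\kappa_K}{K^2}\,dF_y\to0,\qquad K\to\infty .
$$
Thus $\E|\Theta(K)-\E\Theta(K)|=o(K)$. We conclude by letting $j$, then $K$, then $M$ tend to infinity in \eqref{trunc}.
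\end{proof}

\begin{thebibliography}{99}

\bibitem[Billingsley(1968)]{Bill}
Billingsley, P. (1968). \emph{Convergence of Probability Measures}. Wiley, New York.

\bibitem[Bingham et~al.(1987)]{BGT}
Bingham, N.~H., Goldie, C.~M., and Teugels, J.~L. (1987). \emph{Regular Variation}. Cambridge University Press.

\bibitem[Derriennic and Lin(1996)]{DL}
Derriennic, Y. and Lin, M. (1996). Sur le th\'eor\`eme limite central de Kipnis et Varadhan pour les cha\^{\i}nes r\'eversibles ou normales. \emph{C. R. Acad. Sci. Paris S\'er. I}, 323:1053--1057.

\bibitem[Dobrushin and Major(1979)]{DM}
Dobrushin, R.~L. and Major, P. (1979). Non-central limit theorems for non-linear functionals of Gaussian fields. \emph{Z. Wahrsch. Verw. Gebiete}, 50:27--52.

\bibitem[Gordin and Lif\v{s}ic(1981)]{GL}
Gordin, M.~I. and Lif\v{s}ic, B.~A. (1981). A remark about a Markov process with normal transition operator. In \emph{Third Vilnius Conference on Probability and Statistics}, volume 1, pages 147--148.

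\bibitem[Hall and Heyde(1980)]{HH}
Hall, P. and Heyde, C.~C. (1980). \emph{Martingale Limit Theory and Its Application}. Academic Press, New York.

\bibitem[Kesten and Spitzer(1979)]{KS}
Kesten, H. and Spitzer, F. (1979). A limit theorem related to a new class of self similar processes. \emph{Z. Wahrsch. Verw. Gebiete}, 50:5--25.

\bibitem[Lamperti(1962)]{Lamperti}
Lamperti, J. (1962). Semi-stable stochastic processes. \emph{Trans. Amer. Math. Soc.}, 104:62--78.

\bibitem[Lang and Nguyen(1983)]{LN}
Lang, R. and Nguyen, X.-X. (1983). Strongly correlated random fields as observed by a random walker. \emph{Z. Wahrsch. Verw. Gebiete}, 64:327--340.

\bibitem[McLeish(1974)]{McLeish}
McLeish, D.~L. (1974). Dependent central limit theorems and invariance principles. \emph{Ann. Probab.}, 2:620--628.

\bibitem[Ould Haye and Philippe(2024)]{OP24}
Ould Haye, M. and Philippe, A. (2024). Asymptotics for irregularly observed long memory processes. arXiv:2409.09498.

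\bibitem[Ould Haye and Philippe(2026)]{OP26}
Ould Haye, M. and Philippe, A. (2026). Irregularly observed long-memory L\'evy-driven moving average processes. arXiv:2608.00873.

\bibitem[Philippe et~al.(2021)]{PRV}
Philippe, A., Robet, C., and Viano, M.-C. (2021). Random discretization of stationary continuous time processes. \emph{Metrika}, 84:375--400.

\bibitem[Philippe and Viano(2010)]{PV}
Philippe, A. and Viano, M.-C. (2010). Random sampling of long-memory stationary processes. \emph{J. Statist. Plann. Inference}, 140:1110--1124.

\bibitem[Rudin(1991)]{Rudin}
Rudin, W. (1991). \emph{Functional Analysis}, second edition. McGraw-Hill, New York.

\bibitem[Shapiro and Silverman(1960)]{SS}
Shapiro, H.~S. and Silverman, R.~A. (1960). Alias-free sampling of random noise. \emph{J. Soc. Indust. Appl. Math.}, 8:225--248.

\bibitem[Taqqu(1979)]{Taqqu}
Taqqu, M.~S. (1979). Convergence of integrated processes of arbitrary Hermite rank. \emph{Z. Wahrsch. Verw. Gebiete}, 50:53--83.

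\bibitem[Vervaat(1985)]{Vervaat}
Vervaat, W. (1985). Sample path properties of self-similar processes with stationary increments. \emph{Ann. Probab.}, 13:1--27.

\bibitem[Zhao et~al.(2010)]{ZWV}
Zhao, O., Woodroofe, M., and Voln\'y, D. (2010). A central limit theorem for reversible processes with nonlinear growth of variance. \emph{J. Appl. Probab.}, 47:1195--1202.

\end{thebibliography}

\end{document}
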